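\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}
\newcommand{\sO}{\widetilde O}
\newcommand{\Id}{\mathbf I}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Last}{Last}
\DeclareMathOperator{\First}{First}
\newcommand{\cut}[2]{\langle #1\,|\,#2\rangle}

\begin{document}
\title{LDU factorization in polylogarithmic arithmetic depth at nearly the cost of matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LDU factorization in polylogarithmic depth}
\institute{}
\maketitle

\begin{abstract}
The LDU factorization writes a matrix over a commutative domain as a product of two triangular matrices of minors and a weighted truncated permutation. We compute it with $\sO(n^\omega)$ operations in the field of quotients, arranged in polylogarithmic depth. Here $\omega>2$ is any admissible exponent of matrix multiplication. Nothing is assumed about the rank or the leading minors. Over ordered fields, and over the complex numbers with conjugation, the algorithm is deterministic and explicit. Over an arbitrary field it is deterministic once a table of $O(n^2)$ constants has been fixed. One table serves all input matrices. A random table does so with probability at least $3/4$, but we have no explicit one. The main new ingredient is a fixed construction that turns every matrix into a bivariate determinant of order $O(n)$ whose degree in one variable is between half the rank and the rank. For a matrix given by a tree of linear systems of width $\tau$, such as a band matrix with its rows and columns in any order, the work falls to $\sO(n\tau^{\omega-1})$, with $L$ and $U$ returned in factored form.
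\end{abstract}

\section*{Introduction}

A singular matrix, or a matrix with zero leading minors, can be factored without exchanging rows or columns if a truncated permutation is placed between the triangular factors. This permutation is unique. It is known as the Bruhat permutation matrix or the rank profile matrix \cite{DPS}. Malaschonok gave block recursive algorithms for the factorization, first over fields \cite{LEU} and then over commutative domains \cite{LDU}. His aim was an exact algorithm that has the cost of matrix multiplication and suits a large parallel machine.

The parallelism of these algorithms is limited. Their four recursive calls form three consecutive stages, so the critical path has length $n^{\log_2 3}$. Evtushevskaya-Konovalova and Tiskin \cite{ET} recently improved the schedule. On $p$ processors their algorithm needs $O(n^3/p)$ local operations, $O(n^2/p^\alpha)$ communication and $O(p^\alpha)$ synchronizations, for $1/2\le\alpha\le2/3$. Matrix multiplication itself has logarithmic depth. It is natural to ask whether the factorization can come close to it in work and in depth at once.

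The classical parallel algorithms give up either work or determinism. Csanky's inversion algorithm and its refinements \cite{Cs,PS,GP} exceed $n^\omega$ by a power of $n$. The rank of a real or complex matrix can be read from the characteristic polynomial of $A^*A$ \cite{IMR}. Over other fields this fails, and Mulmuley's method \cite{Mu} computes instead with polynomials of degree about $n^2$. Kaltofen and Pan \cite{KP} solve linear systems, and Eberly \cite{Eb} finds independent subsets and PLU factorizations, with nearly $n^\omega$ work and polylogarithmic depth, but with random choices that must be lucky for the given input. The standard way of making one choice serve all inputs \cite{Ad} repeats the algorithm about $n^2$ times.

We obtain work $\sO(n^\omega)$ and polylogarithmic depth for the complete LDU factorization, counting field operations. The algorithm is explicit over fields with a positive involution. Over every other field it uses a table of constants that is independent of the input and whose existence we prove. In particular, over a fixed finite field the factorization and the rank have (non-uniform) Boolean circuits of size $\sO(n^\omega)$ and polylogarithmic depth. To our knowledge this is new even for the rank.

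The central step is Theorem~\ref{t:pair}. Mulmuley's preconditioner $\diag(1,z,\dots,z^{n-1})$ has total degree of order $n^2$ and shows the whole rank. Ours has $8n$ simple poles with residues of rank at most one, and shows half of the rank of every matrix. Half is enough, since the part that has been found can be subtracted.

Several ideas are borrowed. The dimension bound behind the preconditioner is an elementary form of Laumon's theorem on the global nilpotent cone \cite{La}, and we prove it by the isotropy argument familiar from \cite{Gi}. Constants are selected by the method of Heintz and Schnorr \cite{HS}. Our determinant routine, Theorem~\ref{t:det}, combines Strassen's deformation \cite{St}, block Krylov sequences \cite{KV} and Pan's parametrized Newton iteration \cite{Pa}. Division-free determinants are also the subject of a recent preprint of Villard \cite{Vi}. We claim no priority for this routine, and prove it in the bivariate parallel form that we need.

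We formulate the recursion for the tree realizations of coding theory \cite{Fo}, handled by tree contraction \cite{MR}. It then also preserves sparsity. Elimination for small treewidth usually chooses its own order \cite{FL}, and the difficulty caused by a prescribed order is discussed in \cite{KSS}. Here the order is arbitrary.

\section{Initial statement of the problem}\label{s:init}

Let $R$ be a commutative domain with field of quotients $F$, and let $A\in R^{n\times n}$ have rank $r$. Following \cite{LDU}, we look for a factorization
$$A=LDU.$$
The matrices $L,U\in R^{n\times n}$ must be nonsingular, with $L$ lower and $U$ upper triangular. The matrix $D$ has $r$ nonzero entries, in distinct rows and columns. They equal $(d_{t-1}d_t)^{-1}$, where $d_0=1$ and $d_1,\dots,d_r$ are nested nonzero minors of $A$.

We fix one such factorization by the following elimination. Put $A^{(0)}=A$. If $A^{(t-1)}\ne0$, let $i_t$ be its first nonzero row, $j_t$ the first nonzero position in that row, and $\pi_t$ the entry at $(i_t,j_t)$. We call $(i_t,j_t,\pi_t)$ the $t$-th {\bf pivot}. Let $\ell_t$ and $u_t$ be column $j_t$ and row $i_t$ of $A^{(t-1)}$, both divided by $\pi_t$, and put
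$$A^{(t)}=A^{(t-1)}-\pi_t\ell_tu_t,\qquad d_t=\pi_1\cdots\pi_t .$$
Let $L_0(A)$ be the identity matrix with each column $i_t$ replaced by $\ell_t$. Let $U_0(A)$ be the identity matrix with each row $j_t$ replaced by $u_t$. These matrices are lower and upper unitriangular. Multiplying column $i_t$ of the first and row $j_t$ of the second by $d_t$ gives $L$ and $U$. Let $D$ have the entries $(d_{t-1}d_t)^{-1}$ at $(i_t,j_t)$. Then $LDU=\sum_t\pi_t\ell_tu_t=A$.

Our task is to find these three matrices without performing the $r$ steps in turn.

\section{Preliminary information}

\subsection{Work and depth}

We use a parallel random access machine. Field operations, tests for zero and operations on $O(\log n)$-bit indices have unit cost. The {\bf work} is the total number of operations and the {\bf depth} is the number of parallel steps. The notation $\sO$ hides a factor $(\log n)^{O(1)}$. An algorithm is {\bf shallow} if its depth is $(\log n)^{O(1)}$.

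Fix $2<\omega\le3$ such that a recursive bilinear algorithm multiplies matrices of order $n$ over $F$ with work $O(n^\omega)$. Such an algorithm is shallow. We use three known facts.
\begin{itemize}
\item[(F1)] Polynomials of degree $k$ with matrix coefficients can be multiplied by a shallow algorithm with $\sO(k)$ additions and $\sO(k)$ independent multiplications of coefficients \cite{CK}. Kronecker substitution extends this to two variables, and Newton iteration to the inversion of series with constant term $\Id$.
\item[(F2)] If a circuit computes a polynomial, then its reversal computes all first partial derivatives, with size and depth larger by constant factors \cite{BS,KS}.
\item[(F3)] A maximal matching in a graph of bounded degree with $\mu$ nodes can be found by a deterministic shallow algorithm with work $\sO(\mu)$ \cite{GPS}.
\end{itemize}

\subsection{Splitting the elimination}

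The elimination is defined for any matrix $S$ with ordered row set $I$ and ordered column set $J$. For a subspace $\mathcal W$ with ordered coordinates, let $\First(\mathcal W)$ and $\Last(\mathcal W)$ be the sets of positions that occur as the first, respectively last, nonzero coordinate of a vector of $\mathcal W$.

\begin{lemma}\label{l:split}
The pivot rows of $S$ form $\First(\im S)$, and the pivot columns form $J\setminus\Last(\ker S)$.

Let $I_1,J_1$ be the rows and columns of the first $h$ pivots, $I_2,J_2$ their complements, and $S_{ab}=S[I_a,J_b]$. Then $S_{11}$ is nonsingular. The pivots of $S$ are those of $S_{11}$ followed by those of $S'=S_{22}-S_{21}S_{11}^{-1}S_{12}$, and
\begin{equation}\label{e:LU}
\begin{aligned}
L_0(S)&=\begin{pmatrix}\Id&0\\S_{21}S_{11}^{-1}&\Id\end{pmatrix}
\begin{pmatrix}L_0(S_{11})&0\\0&L_0(S')\end{pmatrix},\\
U_0(S)&=\begin{pmatrix}U_0(S_{11})&0\\0&U_0(S')\end{pmatrix}
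\begin{pmatrix}\Id&S_{11}^{-1}S_{12}\\0&\Id\end{pmatrix}.
\end{aligned}
\end{equation}
The blocks are indexed by $I_1,I_2$ in the first line and by $J_1,J_2$ in the second.
\end{lemma}
{\bf Proof.}
Step $t$ clears row $i_t$ and column $j_t$, and they stay zero. So the $\ell_t$ have distinct first positions $i_t$, and the $u_t$ have distinct first positions $j_t$. As $S=\sum\pi_t\ell_tu_t$, they are echelon bases of the column and row spaces. A position $j$ is first for some vector of the row space exactly when column $j$ is not a combination of earlier columns. This proves the first assertion.

For $t\le h$, the first nonzero entry of $S^{(t-1)}$ lies in $I_1\times J_1$. By induction, the first $h$ steps restrict to the elimination of $S_{11}$. The vector $\ell_t$ vanishes at $i_1,\dots,i_{t-1}$, and $u_t$ vanishes at $j_1,\dots,j_{t-1}$. Hence $S_{11}$, with its columns in pivot order, has determinant $d_h\ne0$.

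For $t\le h$, the vector $\ell_t$ is a combination of the columns $J_1$ of $S$, and $u_t$ is a combination of the rows $I_1$. Therefore
$$\ell_t[I_2]=S_{21}S_{11}^{-1}\ell_t[I_1],\qquad u_t[J_2]=u_t[J_1]S_{11}^{-1}S_{12}.$$
Summing $\pi_t\ell_tu_t$ over $t\le h$ shows that $S^{(h)}$ equals $S'$ on $I_2\times J_2$. It vanishes elsewhere. The remaining assertions follow. \qed

By Schur's determinant formula, the entries of $d_{t-1}A^{(t-1)}$ are the minors surrounding $d_{t-1}$. So $L$ and $U$ have entries in $R$, as required.

\subsection{Tree systems}

\begin{definition}
A {\bf tree system of width $\tau$} consists of a tree with degrees at most three and the following data. Each node owns at most $\tau$ external variables, and each edge owns at most $\tau$ hidden variables. Each node has at most $4\tau$ homogeneous linear equations in its own variables and those of its edges. The system {\bf describes} the projection of its solution space to the external variables.
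\end{definition}

A matrix $S$ is {\bf given by} a tree system if the system describes its graph
$$\Gamma(S)=\{(\xi,\eta)\in F^J\times F^I:\ \eta=S\xi\}.$$
We regard $I$ and $J$ as disjoint. Their orders need not be related to the tree. Every matrix of order $n$ is given by one node of width $2n$, and a reader interested in dense matrices may assume this case throughout.

Suppose that the bipartite graph of $A$ has a tree decomposition with degrees at most three and bags of size at most $\tau$. Assign each row, column and nonzero entry to a bag that contains it. An edge carries a copy of $\xi_j$ for each column $j$ common to its two bags. For each common row $i$, it carries the sum of the terms $a_{ij}\xi_j$ assigned to the side away from $\eta_i$. The node equations copy and add these values. This gives $A$ by a system of width $\tau$ on the same tree. Band matrices correspond to paths.

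\section{General statement of the problem}

An involution $a\mapsto\bar a$ of $F$ is {\bf positive} if $\sum\bar a_ia_i=0$ forces all $a_i=0$. Examples are the identity of an ordered field, such as $\mathbb Q$ or $\mathbb Q(x_1,\dots,x_v)$, and complex conjugation. We count it as a field operation. For other fields we need the following substitute.

\begin{definition}
Let $K$ be a field with algebraic closure $\bar K$. Let $N=8n$, and let $\Lambda=\diag(\lambda_1,\dots,\lambda_N)$ have distinct entries in $K$. Matrices $P\in K^{n\times N}$, $Q\in K^{N\times n}$ form a {\bf revealing pair} of order $n$ if
\begin{equation}\label{e:rev}
\deg_x\det(z\Id-\Lambda-xQAP)\ \ge\ \tfrac12\rk A\quad\text{for all }A\in\bar K^{n\times n}.
\end{equation}
\end{definition}

The degree in (\ref{e:rev}) is never larger than $\rk A$.

Given $\tau$, let $K=F$ if $F$ has at least $8(64\tau)^8$ elements. Otherwise let $K$ be an extension of degree $O(\log 2\tau)$ with at least that many elements. Computing in $K$ changes our bounds only by polylogarithmic factors. A {\bf table for width $\tau$} consists of a description of $K$, distinct elements $\lambda_1,\dots,\lambda_{256\tau+1}\in K$, and a revealing pair of each order $1,2,4,\dots$ up to $16\tau$. It has $O(\tau^2)$ entries.

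\begin{theorem}\label{t:main}
Let $1\le\tau\le2n$, and let $A\in F^{n\times n}$ be given by a tree system of width $\tau$ with $O(n/\tau)$ nodes. Assume that $F$ has a positive involution, or that a table for width $\tau$ is supplied. Then a deterministic shallow algorithm with work $\sO(n\tau^{\omega-1})$ finds
\begin{itemize}
\item[(a)] the nonzero entries of $D$, their positions, and the minors $d_1,\dots,d_r$;
\item[(b)] shallow linear circuits of size $\sO(n\tau)$ that multiply a vector by $L$, $U$, $L^{-1}$ and $U^{-1}$.
\end{itemize}
These four matrices can be written out by a shallow algorithm with work $\sO(n^2\tau^{\omega-2})$.

Tables exist for every $F$ and $\tau$. Pairs with independent uniform entries from a finite set of at least $8(64\tau)^8$ elements of $K$ form a table with probability at least $3/4$.
\end{theorem}

For $\tau=2n$ this gives the whole factorization of an arbitrary matrix with work $\sO(n^\omega)$. The additional matrices $M$ and $W$ of \cite{LDU} are $L^{-1}$ and $U^{-1}$ multiplied by a weighted permutation determined by $D$, so they are obtained as well. Over a fixed finite field, we may wire in a table and simulate memory access by sorting networks. This gives the Boolean circuits mentioned in the introduction.

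\section{Design of a recursion with independent halves}

Write $B^-$ for any matrix with $BB^-B=B$. The recursion needs one operation besides matrix multiplication. It is provided by the next theorem, proved in Section~\ref{s:aux}.

\begin{theorem}\label{t:inv}
Let $n$ be a power of two. Assume that the field has a positive involution, or that a revealing pair of order $n$ and distinct elements $\lambda_1,\dots,\lambda_{16n+1}$ are supplied. Then the rank of any matrix $A$ of order $n$, and a matrix $A^-$, can be found by a deterministic shallow algorithm with work $\sO(n^\omega)$.
\end{theorem}

Other shapes are padded with zeros. Below, the theorem is applied only to matrices with at most $8\tau$ rows and columns.

\subsection{Restriction of a system}

Let $Z,Y$ be disjoint sets of coordinates of a subspace $\mathcal W$. We write $\mathcal W\cut ZY$ for the subspace obtained by taking the vectors that vanish on $Z$, and then deleting the coordinates $Z\cup Y$. A system with $c$ external variables is {\bf reduced} if $c>\tau$ and it has at most $48c/\tau$ nodes, or if $c\le\tau$ and it has one node with $c$ equations.

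\begin{lemma}\label{l:cut}
From a reduced system for $\mathcal W$ with $c$ external variables, a shallow algorithm finds a reduced system for $\mathcal W\cut ZY$ with work $\sO(c\tau^{\omega-1})$. Any system with $\mu$ nodes can be reduced by a shallow algorithm with work $\sO(\mu\tau^\omega)$.
\end{lemma}
{\bf Proof.}
We have
$$\ker B=\ker(B^-B)=\im(\Id-B^-B),\qquad \im B=\ker(\Id-BB^-).$$
So we can make a system square, and can pass between equations and spanning vectors. Setting variables to zero deletes columns of the equations. Projection deletes rows of a spanning matrix. Both are done at each node separately. To contract an edge, we join the equations of its ends and project away its variables.

Suppose that $\mu\ge2$ nodes and $c'$ external variables remain. Call an edge eligible if one of its ends has degree at most two and its ends together own at most $\tau$ variables. Contracting it preserves the bounds on degree and width. More than $\mu/2$ nodes have degree at most two, so more than $\mu/4$ edges meet the first condition. If $c'\le\tau$, all of these are eligible. In general, an edge that fails the second condition touches a node with more than $\tau/2$ variables, and there are at most $6c'/\tau$ such edges.

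Thus at least $\mu/8$ edges are eligible as long as the system has too many nodes. A maximal matching among them has at least $\mu/40$ edges. We find one by (F3) and contract its edges simultaneously. The number of nodes falls geometrically, and each contraction costs $\sO(\tau^\omega)$. If $c\le\tau$, there is one node from the start and the work is $\sO(c^\omega)$. \qed

\begin{lemma}\label{l:circ}
Let a matrix $C$ be given by a reduced system with $c$ external variables. A shallow algorithm with work $\sO(c\tau^{\omega-1})$ finds a shallow linear circuit for $C$. The circuit consists of $O(1+c/\tau)$ products with matrices of order $O(\min(c,\tau))$.
\end{lemma}
{\bf Proof.}
Move the input variables to the right-hand sides. The resulting system is consistent for every input and determines the outputs. Contract the tree to one node in $O(\log n)$ rounds as above, ignoring the second condition of eligibility.

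At a contraction, write the joined equations as $B_1w_1+B_2w_2=b$. Here $w_2$ holds the variables of the outer edges, and $w_1$ holds the other unknowns. Put
$$B_3=(\Id-B_1B_1^-)B_2,\qquad b_3=(\Id-B_1B_1^-)b.$$
A value of $w_2$ extends to a solution exactly when $B_3w_2=b_3$, and then $w_1=B_1^-(b-B_2w_2)$ is an extension. Since $b_3\in\im B_3$, the condition is equivalent to the square system $B_3^-B_3w_2=B_3^-b_3$. We give this system to the new node. At the last node $w_2$ is empty.

The matrices do not depend on the input. The circuit transforms the right-hand sides and then performs the substitutions in reverse order. \qed

\subsection{The two recursions}

Let $X$ be the ordered coordinate set of $\mathcal W$, with first half $X_1$ and second half $X_2$. By definition,
\begin{equation}\label{e:last}
\Last(\mathcal W)=\Last(\mathcal W\cut{X_2}{\emptyset})\cup\Last(\mathcal W\cut{\emptyset}{X_1}).
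\end{equation}
The two terms are computed independently. For $|X|=1$, we test whether the single equation is zero. The calls on one level have disjoint coordinate sets. By Lemma~\ref{l:cut}, we obtain a shallow algorithm for $\Last$ with work $\sO(|X|\tau^{\omega-1})$. Reversing the order gives $\First$.

Next let $\Gamma=\Gamma(S)$, with the blocks of Lemma~\ref{l:split}. The equations $\eta_a=S_{a1}\xi_1+S_{a2}\xi_2$ give
\begin{equation}\label{e:graphs}
\begin{aligned}
\Gamma\cut{J_2}{I_2}&=\Gamma(S_{11}),&\qquad \Gamma\cut{J_2}{J_1}&=\Gamma(S_{21}S_{11}^{-1}),\\
\Gamma\cut{I_1}{J_1}&=\Gamma(S'),& \Gamma\cut{I_1}{I_2}&=\Gamma(-S_{11}^{-1}S_{12}).
\end{aligned}
\end{equation}
If $S$ is nonsingular, its first $h$ pivots lie in its first $h$ rows $I_1$, and are the pivots of $S[I_1,J]$. The kernel of this submatrix is $\Gamma\cut{I_1}{I_2}$, which does not involve $J_1$. So (\ref{e:last}) finds the set $J_1$ before any individual pivot is known. Both $S_{11}$ and $S'$ are then available, and neither recursive call waits for the other.

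\section{Algorithm of parallel LDU factorization}

All subspaces are stored as reduced systems. In both procedures, $I_2$ and $J_2$ are the complements of $I_1$ and $J_1$.

\medskip\noindent
$\mathbf{Pivots}(\Gamma)$, where $\Gamma=\Gamma(S)$ and $S$ is nonsingular.

\noindent{\bf (1)} If $S$ has order one, read its entry from the equations and return it as a pivot, with $L_0=U_0=1$.

\noindent{\bf (2)} Let $I_1$ be the first $\lfloor|I|/2\rfloor$ rows, and put $J_1=J\setminus\Last(\Gamma\cut{I_1}{I_2})$.

\noindent{\bf (3)} In parallel, call $\mathbf{Pivots}(\Gamma\cut{J_2}{I_2})$ and $\mathbf{Pivots}(\Gamma\cut{I_1}{J_1})$, and apply Lemma~\ref{l:circ} to $\Gamma\cut{J_2}{J_1}$ and $\Gamma\cut{I_1}{I_2}$.

\noindent{\bf (4)} Join the two lists of pivots, and compose the circuits by (\ref{e:LU}).

\medskip\noindent
$\mathbf{LDU}(\Gamma)$, where $\Gamma=\Gamma(A)$.

\noindent{\bf (1)} Put $I_1=\First(\Gamma\cut{\emptyset}{J})$ and $J_1=J\setminus\Last(\Gamma\cut{I}{\emptyset})$. If they are empty, return $L=U=\Id$, $D=0$.

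\noindent{\bf (2)} Call $\mathbf{Pivots}(\Gamma\cut{J_2}{I_2})$, and apply Lemma~\ref{l:circ} to $\Gamma\cut{J_2}{J_1}$ and $\Gamma\cut{I_1}{I_2}$. Compose by (\ref{e:LU}), with $S'=0$ and $L_0(S')=U_0(S')=\Id$.

\noindent{\bf (3)} Find the $d_t$ as prefix products of the $\pi_t$. Form $D$, and scale $L_0,U_0$ as in Section~\ref{s:init}.

\medskip\noindent
{\bf Proof of Theorem~\ref{t:main}.}
Correctness follows from Lemma~\ref{l:split} and (\ref{e:graphs}). The recursion has $O(\log n)$ levels. The calls on one level are independent and have at most $2n$ external variables in total. A call with $c$ variables is shallow and has work $\sO(c\tau^{\omega-1})$, apart from its recursive calls. It contributes a shallow circuit of size $O(c\tau)$. To invert (\ref{e:LU}), reverse the factors, invert the diagonal blocks recursively, and change the sign of the off-diagonal block. This proves (a) and (b).

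To write out a factor, apply its circuit to all $n$ unit vectors together. A call with $c$ variables then contributes work $O(nc\tau^{\omega-2})$, and the total is $\sO(n^2\tau^{\omega-2})$.

By Theorem~\ref{t:pair} below, random pairs fail to form a table with probability at most $\sum_{j\ge0}(8^{2^j}-1)^{-1}<1/4$. \qed

\begin{corollary}\label{c:bsp}
Assume a positive involution or a table for width $2n$. On a bulk-synchronous machine with $p\le n$ processors, any matrix of order $n$ can be factored with $\sO(n^3/p)$ local operations and $\sO(n^2/p^{2/3})$ communication per processor, in $(\log n)^{O(1)}$ supersteps.
\end{corollary}

The proof is at the end of the next section.

\section{Auxiliary theorems}\label{s:aux}

\subsection{Existence of revealing pairs}

Let $P$ have columns $p_1,\dots,p_N$ and let $Q$ have rows $q_1,\dots,q_N$. Put
$$G(z)=P(z\Id-\Lambda)^{-1}Q=\sum_{i=1}^N\frac{p_iq_i}{z-\lambda_i}.$$
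The identity $\det(\Id-XY)=\det(\Id-YX)$ gives
\begin{equation}\label{e:dual}
\det(z\Id-\Lambda-xQAP)=\det(z\Id-\Lambda)\,\det(\Id-xG(z)A).
\end{equation}
So the degree in (\ref{e:rev}) is the number of nonzero eigenvalues of $G(z)A$, counted with multiplicity. We first bound the set on which there are none, in the case $A=\Id$.

\begin{theorem}\label{t:nil}
Let $\lambda_1,\dots,\lambda_N\in\bar K$ be distinct. The variety $\mathcal N$ of pairs $(P,Q)\in\bar K^{r\times N}\times\bar K^{N\times r}$ for which $G(z)$ is nilpotent has dimension at most $Nr+r^2$. This holds in every characteristic.
\end{theorem}
{\bf Proof.}
Take an irreducible component, with function field $E$, and regard $P,Q$ as matrices over $E$. Their entries generate $E$. The $\bar K$-derivations of $E$ form an $E$-space $\mathcal D$, whose dimension is that of the component. Extend each $\delta\in\mathcal D$ to $E(z)$ by $\delta z=0$, and apply it to matrices entrywise.

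Since $G$ is nilpotent, $E(z)^r$ has a complete flag $(\mathcal F_j)$ with $G\mathcal F_j\subseteq\mathcal F_{j-1}$. Call an invertible matrix $\Psi$ a frame if its first $j$ columns span $\mathcal F_j$ for all $j$. For a frame, $\Psi^{-1}G\Psi$ is strictly upper triangular. Fix $\delta$ and put
$$f(z)=\tr\bigl(G\,(\delta\Psi)\Psi^{-1}\bigr).$$
Any other frame is $\Psi T$ with $T$ upper triangular. Passing to it adds $\tr(\Psi^{-1}G\Psi\,(\delta T)T^{-1})=0$ to $f$. So $f$ does not depend on the frame. We calculate it with two frames.

The modules $\mathcal F_j\cap E[z]^r$ have torsion-free, hence free, successive quotients. So there is a frame $\Psi\in GL_r(E[z])$. With this frame we see that the finite poles of $f$ are simple and lie among the $\lambda_i$. The residues are $q_i(\delta\Psi_i)\Psi_i^{-1}p_i$, where $\Psi_i=\Psi(\lambda_i)$.

Put $a=\Psi_i^{-1}p_i$ and $b=q_i\Psi_i$. The matrix $ab$ is the residue of $\Psi^{-1}G\Psi$ at $\lambda_i$, so its diagonal is zero. Thus, for each $j$, either $b_j=0$ or $a_j=0$, and in both cases $b_j\,\delta a_j=0$. Hence
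$$q_i\,\delta p_i=q_i(\delta\Psi_i)a+b\,\delta a=q_i(\delta\Psi_i)\Psi_i^{-1}p_i.$$
The sum of the finite residues of $f$ is therefore $\tr(Q\,\delta P)$.

There is likewise a frame in $GL_r(E[1/z])$. Let $\Phi\in GL_r(E)$ be its constant term. Since $G=z^{-1}PQ+O(z^{-2})$ at infinity,
$$f=z^{-1}\tr\bigl(PQ(\delta\Phi)\Phi^{-1}\bigr)+O(z^{-2}).$$
This coefficient is also the sum of the finite residues. Put $P'=\Phi^{-1}P$ and $Q'=Q\Phi$. The equality of the two expressions says that
\begin{equation}\label{e:form}
\tr(Q'\,\delta P')=\tr(Q\,\delta P)-\tr\bigl(PQ(\delta\Phi)\Phi^{-1}\bigr)=0\quad\text{for all }\delta\in\mathcal D.
\end{equation}

Let $\delta,\varepsilon\in\mathcal D$. Their commutator is again a derivation, so (\ref{e:form}) gives
\begin{align*}
0&=\delta\tr(Q'\varepsilon P')-\varepsilon\tr(Q'\delta P')-\tr(Q'[\delta,\varepsilon]P')\\
&=\tr\bigl((\delta Q')(\varepsilon P')-(\varepsilon Q')(\delta P')\bigr).
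\end{align*}
Thus the vectors $(\delta P',\delta Q')$ form an isotropic subspace for a nondegenerate alternating form on $E^{2Nr}$. Its dimension is at most $Nr$. The entries of $P',Q',\Phi$ generate $E$, so $\delta$ is determined by this vector and the $r^2$ entries of $\delta\Phi$. Therefore $\dim\mathcal D\le Nr+r^2$. \qed

\begin{theorem}\label{t:pair}
Let $N=8n$, and fix distinct $\lambda_1,\dots,\lambda_N\in K$. Choose the entries of $P\in K^{n\times N}$ and $Q\in K^{N\times n}$ independently and uniformly from a finite set $\Sigma\subseteq K$ with $|\Sigma|\ge8(4n)^8$. Then $(P,Q)$ is revealing with probability at least $1-(8^n-1)^{-1}$.
\end{theorem}
{\bf Proof.}
Fix $1\le r\le n$. Let $\mathcal Z$ be the variety of pairs $(P_0,Q_0)\in\bar K^{r\times N}\times\bar K^{N\times r}$ with
$$\deg_x\det(z\Id-\Lambda-xQ_0P_0)<r/2.$$
The coefficient of $x^jz^i$ in this determinant is homogeneous of degree $2j$ in $(P_0,Q_0)$. So every component of $\mathcal Z$ is a cone and contains the origin. By (\ref{e:dual}), $\mathcal N$ is cut out of $\mathcal Z$ by the coefficients with $1\le j<r/2$ and $0\le i\le N-j$. There are at most $Nr/2$ of them, and they vanish at the origin. Krull's principal ideal theorem and Theorem~\ref{t:nil} give
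$$\dim\mathcal Z\le Nr+r^2+Nr/2 .$$
Hence $\mathcal Z$ has codimension at least $Nr/2-r^2\ge3nr$.

A matrix of rank $r$ is a product $XY$, where $X\in\bar K^{n\times r}$ and $Y\in\bar K^{r\times n}$ have rank $r$. It violates (\ref{e:rev}) exactly when $(X,Y,P,Q)$ belongs to
$$\mathcal V=\{(X,Y,P,Q):\ (YP,QX)\in\mathcal Z\}.$$
For fixed $X,Y$ of rank $r$, the linear map $(P,Q)\mapsto(YP,QX)$ is onto. So every component of $\mathcal V$ that contains a point with $\rk X=\rk Y=r$ has dimension at most
$$2nr+2nN-3nr=2nN-nr.$$

We use three facts about degree from \cite{He,HS}. The degrees of the components of a variety defined by $e$ equations of degree at most $d$ have sum at most $d^e$. The closure of a linear image of an irreducible variety has no larger degree. An irreducible variety of dimension $h$ and degree $\Delta$ has at most $\Delta|\Sigma|^h$ points with all coordinates in $\Sigma$.

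The determinant has degree at most $r$ in $x$. So $\mathcal V$ is defined by at most $Nr$ equations of degree at most $4r$. Project the components just considered to the coordinates $(P,Q)$. The probability that some matrix of rank $r$ violates (\ref{e:rev}) is then at most
$$(4r)^{8nr}\,|\Sigma|^{-nr}\le8^{-nr}.$$
Summing over $r\ge1$ completes the proof. \qed

\subsection{A determinant in two variables}

\begin{theorem}\label{t:det}
Let $N$ be a power of two and let $\Lambda$ be diagonal with distinct entries. All coefficients of $\det(z\Id-\Lambda-xB)$ can be computed from $B\in K^{N\times N}$ by a shallow circuit of size $\sO(N^\omega)$. The circuit has no tests and divides only by quantities that depend on $\Lambda$ alone.
\end{theorem}
{\bf Proof.}
Put $T=\Lambda+xB$. For $m=N,N/2,\dots,1$ put $k=N/m$. Let $V_m$ be the $N\times m$ matrix whose entry $(i,a)$ is $1$ if $i\equiv a\pmod m$ and $0$ otherwise. The matrices
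$$H_j=V_m^{\top}T^jV_m$$
have degree at most $j$ in $x$. Suppose that they are known for $j<2k$, as they are when $m=N$. We extend the sequence to $j<4k$. Because of the degree bound, it suffices to compute in the ring $K_k=K[x]/(x^{4k})$. Adding the four quadrants of each $H_j$ then gives the data for $m/2$.

\smallskip\noindent{\it The recurrence.}
Let $\mathcal K=(V_m,TV_m,\dots,T^{k-1}V_m)$, and let $\mathcal O$ have the block rows $V_m^{\top}T^i$ for $0\le i<k$. At $x=0$ we have $\mathcal O=\mathcal K^{\top}$, and up to permutations $\mathcal K$ is block diagonal with $m$ nonsingular Vandermonde blocks of order $k$. So both matrices are invertible over $K_k$. There are unique $m\times m$ matrices $C_j$ with $T^kV_m=\sum_{j<k}T^jV_mC_j$, and
\begin{equation}\label{e:rec}
H_{k+i}=\sum_{j<k}H_{i+j}C_j\qquad(i\ge0).
\end{equation}
The first $k$ of these equations have the invertible matrix $\mathcal O\mathcal K$ and determine the $C_j$. Put $c(u)=\Id-\sum_{j<k}C_ju^{k-j}$. By (\ref{e:rec}), the product $(\sum_jH_ju^j)\,c(u)$ is a polynomial of degree less than $k$ in $u$. It can be found from the known terms. Multiplying it by $c(u)^{-1}$ modulo $u^{4k}$ gives the extension. By (F1), the work is $\sO(m^\omega k^2)$.

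\smallskip\noindent{\it Finding the $C_j$.}
Reversing the block columns of $\mathcal O\mathcal K$ gives the block Toeplitz matrix $\mathcal T=(H_{k-1+i-j})$. Let $Z$ be the downward block shift and $e$ the first block column of $\Id$. The matrix $Z\mathcal T-\mathcal TZ$ is supported on the first block row and the last block column. So it is an explicit product $gh$, with $g$ of size $N\times2m$ and $h$ of size $2m\times N$. The inverse $X=\mathcal T^{-1}$ satisfies $XZ-ZX=(Xg)(hX)$. Put
$$(\alpha,\beta,\gamma)=(Xe,\ Xg,\ hX),$$
and let $\gamma_i$ be the block columns of $\gamma$. Block column $j$ of $X$ is then
\begin{equation}\label{e:disp}
Z^j\alpha+\sum_{i<j}Z^{j-1-i}\beta\gamma_i\qquad(0\le j<k).
\end{equation}
For any triple, (\ref{e:disp}) defines a block triangular Toeplitz matrix plus a product of two such matrices. By (F1), it can be applied to $O(m)$ rows or columns with work $\sO(m^\omega k^2)$. The same holds for $\mathcal T$.

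Suppose that the triple is known modulo $x^s$, and let $X'$ be the matrix (\ref{e:disp}) built from it. Then $X'\equiv X\pmod{x^s}$, so $X''=2X'-X'\mathcal TX'$ agrees with $X$ modulo $x^{2s}$. The triple $(X''e,X''g,hX'')$ is therefore correct modulo $x^{2s}$, and it takes a constant number of the products above. After $\log_2(4k)$ steps we can solve for the $C_j$.

To start, we invert the Vandermonde blocks at $x=0$ by Lagrange's formula and apply the inverses and their transposes to $O(m)$ vectors. This is shallow and takes work $\sO(m^2k^2)=\sO(N^2)$. It is the only place where we divide.

\smallskip\noindent{\it The last level.}
For $m=1$, the matrix $\mathcal K^{-1}T\mathcal K$ is the companion matrix of $z^N-\sum_jC_jz^j$. This gives $\det(z\Id-T)$ modulo $x^{4N}$, hence exactly. There are $O(\log N)$ levels, and the total work is $\sum_m\sO(m^{\omega-2}N^2)=\sO(N^\omega)$. \qed

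\subsection{Removing half of the rank}

{\bf Proof of Theorem~\ref{t:inv}.}
We first show how to find, for any $A\ne0$, a matrix $G$ such that $B=GA$ has $s\ge\frac12\rk A$ nonzero eigenvalues.

With a positive involution, take $G=\bar A^{\top}$. If $B^2v=0$, positivity gives $Bv=0$ and then $Av=0$. So $s=\rk A$. Such a field has characteristic zero, and below we use $\lambda_i=i$.

With a revealing pair, compute the determinant in (\ref{e:rev}) by Theorem~\ref{t:det}. Let $s$ be its degree in $x$. The coefficient of $x^s$ is a nonzero polynomial in $z$ of degree at most $N$. It is nonzero at some $z_0$ among $\lambda_{N+1},\dots,\lambda_{2N+1}$. By (\ref{e:dual}), we can take $G=P(z_0\Id-\Lambda)^{-1}Q$.

Next write $\det(\Id+uB)=\sum_je_ju^j$, so that $s$ is the last index with $e_s\ne0$. The homogeneous part of highest degree in Theorem~\ref{t:det}, applied to $B$, is $\det(z\Id-xB)$. This gives a circuit for all the $e_j$. Apply (F2) to $\sum_jy_je_j$, and set $y_s=1$ and all other $y_j=0$. By Jacobi's formula for the derivative of a determinant, the transposed gradient with respect to $B$ is
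$$C=\sum_{j=0}^{s-1}(-1)^je_{s-1-j}B^j.$$

The space is a direct sum $\mathcal A_1\oplus\mathcal A_0$ of invariant subspaces, where $B$ is invertible on $\mathcal A_1$ and nilpotent on $\mathcal A_0$, and $\dim\mathcal A_1=s$. The Cayley--Hamilton theorem on $\mathcal A_1$ shows that $BC/e_s$ is the identity there. On $\mathcal A_0$ it is nilpotent. So $\Pi=(BC/e_s)^n$, found by repeated squaring, is the projection onto $\mathcal A_1$ along $\mathcal A_0$. Put $X=\Pi CG/e_s$. Then $XA=\Pi$, and
$$A-AXA=A(\Id-\Pi).$$
Since $\ker A\subseteq\mathcal A_0$, the kernel of this matrix is $\mathcal A_1\oplus\ker A$. Its rank is $\rk A-s\le\frac12\rk A$.

Now start with $A_0=A$ and $Y_0=0$. While $A_t\ne0$, find $X_t$ for $A_t$ as above, and put
$$A_{t+1}=A_t-A_tX_tA_t,\qquad Y_{t+1}=Y_t+(\Id-Y_tA)X_t(\Id-AY_t).$$
By induction, $A_t=A-AY_tA$. After at most $1+\log_2n$ rounds we have $A_t=0$. Then $Y_t$ is a matrix $A^-$, and the rank is the sum of the numbers $s$. Each round is shallow and has work $\sO(n^\omega)$. \qed

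\medskip\noindent
{\bf Proof of Corollary~\ref{c:bsp}.}
Take $\omega=3$ and a system with one node. The algorithm consists of polylogarithmically many stages of two kinds. A stage of the first kind is a batch of independent products of matrices of order $O(n)$, with $\sO(n^2)$ entries in total. A stage of the second kind is a parallel step with $\sO(n^2)$ operations.

Indeed, by (F1), each polynomial product in Theorem~\ref{t:det} consists of $\sO(N^2/m^2)$ products and additions of blocks of order $m$. Reversal in (F2) replaces a matrix product by two products of the same size. The orders of simultaneous recursive calls have sum $O(n)$, so their squares have sum $O(n^2)$. When a factor is written out, a call of order $c$ multiplies a $c\times c$ matrix by a $c\times n$ matrix, which involves $O(cn)$ entries.

A stage of the second kind is simulated by sorting the memory requests. This takes polylogarithmically many supersteps, with cost $\sO(n^2/p)$ per processor. For a stage of the first kind, put $b=\lceil n/p^{1/3}\rceil$. Split each product of order $m>b$ into $O((m/b)^3)$ products of order $b$. There are $\sO(n^3/b^3)=\sO(p)$ of these in total, and we spread them evenly. Distribute the smaller products whole, so that each processor receives $\sO(n^2/p+b^2)$ of their entries. Every processor then communicates $\sO(b^2)$ entries and performs $\sO(b^3)$ operations, including the summation of partial results. \qed

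\section*{Example}

We take the matrix used in \cite{LDU}:
$$A=\begin{pmatrix}0&2&3&0\\0&0&0&-3\\5&3&2&1\\0&-1&0&0\end{pmatrix}.$$
It is nonsingular, so the first split has $I_1=\{1,2\}$. The kernel of the first two rows is spanned by $(1,0,0,0)^{\top}$ and $(0,-3,2,0)^{\top}$. Their last positions are $1$ and $3$, so $J_1=\{2,4\}$. The two independent calls receive
$$S_{11}=\begin{pmatrix}2&0\\0&-3\end{pmatrix},\qquad S'=\begin{pmatrix}5&-5/2\\0&3/2\end{pmatrix}.$$
They return the pivots $(1,2,2)$, $(2,4,-3)$ and $(3,1,5)$, $(4,3,3/2)$. The nested minors are $2,-6,-30,-45$, and
$$A=\begin{pmatrix}2&0&0&0\\0&-6&0&0\\3&2&-30&0\\-1&0&0&-45\end{pmatrix}
\begin{pmatrix}0&\frac12&0&0\\0&0&0&-\frac1{12}\\ \frac1{180}&0&0&0\\0&0&\frac1{1350}&0\end{pmatrix}
\begin{pmatrix}-30&0&15&0\\0&2&3&0\\0&0&-45&0\\0&0&0&-6\end{pmatrix}.$$
The positions in $D$ agree with \cite{LDU}. The minors differ because we number the pivots by rows.

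To see the role of the table, take the $2\times2$ matrix of ones in characteristic two. It has rank one, but $A^{\top}A=0$. For any matrix $A=XY$ of rank one,
$$\tr(G(z)A)=\sum_i\frac{(q_iX)(Yp_i)}{z-\lambda_i}.$$
If all maximal minors of $P$ and $Q$ are nonzero, at most $2n-2$ of the numerators vanish, so this trace is nonzero. Theorem~\ref{t:pair} provides the corresponding statement for all ranks at once.

\section*{Conclusion}

The LDU factorization can be computed with the work of matrix multiplication, up to logarithmic factors, in polylogarithmic depth. This holds for all ranks and all Bruhat permutations. The algorithm is explicit when the field has a positive involution, and otherwise uses a fixed table.

We did not find an explicit table, so over finite fields the deterministic result is non-uniform. A bad table cannot cause a wrong answer: the identity $A_t=A-AY_tA$ holds for any $P,Q$, and the test $A_t=0$ certifies each generalized inverse. With random pairs and a limit on the number of rounds, the algorithm is thus of Las Vegas type. With probability at least $3/4$, these pairs never fail on any input. An explicit construction of revealing pairs would remove the non-uniformity.

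Our bounds count field operations. We make no claim about the lengths of intermediate numbers over $\mathbb Z$, or about numerical stability. We have also not tried to reduce the powers of the logarithm, which would be necessary for a practical implementation.

\end{document}
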